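\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Mh}{\hat{\mathcal M}}
\newcommand{\Op}{\mathcal O}
\newcommand{\Pd}{\mathcal P}
\newcommand{\op}{{}^{o}}
\newcommand{\pp}{{}^{p}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dir}{Dir}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Convex integral functionals of càdlàg processes\\ and their jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
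\maketitle

\begin{abstract}
This article computes conjugates and subdifferentials of convex integral functionals of adapted càdlàg processes whose integrands and constraints depend jointly on the value and the left limit. The functional only has to be proper. Its conjugate is an attained minimum of integral functionals over a class of martingale multipliers. When the value and the left limit enter separately, the multiplier disappears. We then obtain the representation of Perkkiö and Treviño-Aguilar without their regularity and compatibility assumptions, once the integrands are restricted to the ranges of the feasible processes. We also give a pathwise condition that is necessary and sufficient for their original formula.
\end{abstract}

\section{Introduction}

Let $(\Omega,\F,(\F_t),P)$ be a complete filtered probability space satisfying the usual conditions, and let $\D$ be a linear space of $\reals^d$-valued adapted càdlàg processes on $[0,T]$. It is paired with a space $\Mh$ of pairs of random measures by
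\[
\langle y,(u,\tilde u)\rangle=E\left[\int y\,du+\int y_-\,d\tilde u\right].
\]
Perkkiö and Treviño-Aguilar \cite{PT} studied the functional
\begin{equation}\label{eq:F}
\hat F(y)=E\left[\int h(y)\,d\mu+\int\tilde h(y_-)\,d\tilde\mu\right]+\delta_{\D(S,\tilde S)}(y).
\end{equation}
Here $h$ and $\tilde h$ are convex normal integrands, $S=\cl\dom h$, $\tilde S=\cl\dom\tilde h$, and $\D(S,\tilde S)$ consists of those $y\in\D$ with $y\in S$ and $y_-\in\tilde S$ outside an evanescent set. Their main result \cite[Theorem 13]{PT} is the formula
\begin{equation}\label{eq:PT}
\hat F^*(u,\tilde u)=E\left[J_{h^*}(u)+J_{\tilde h^*}(\tilde u)\right],
\end{equation}
where $J$ is the usual integral functional on measures, together with the resulting description of $\partial\hat F$. They assume that $S$ and $\tilde S$ are generated by their càdlàg and càglàd selections, that selections of finite cost are uniformly dense among these, and that $\tilde\mu$ is purely atomic. They also assume a compatibility condition between the two integrals, which has to be checked for every element of $\Mh$.

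We remove these assumptions and, at the same time, pass to the larger class
\begin{equation}\label{eq:G}
G(y)=E\int g(y,y_-)\,d\mu+\delta_{\D(C)}(y).
\end{equation}
Here $g$ is a convex normal integrand on $\reals^{2d}$ and $\D(C)$ consists of those $y\in\D$ with $(y,y_-)\in C$ outside an evanescent set. Unlike \eqref{eq:F}, this form allows costs on jumps, bounds on jumps, and the requirement that $y$ be continuous.

The main results are Theorems~\ref{thm:main}, \ref{thm:sep} and~\ref{thm:iff}. The first says that, whenever $G$ is proper,
\[
G^*(u,\tilde u)=\min_q E\int\left[k^*\Big(\frac{du}{d\lambda},\frac{d\tilde u}{d\lambda}+q\Big)-q\cdot\bar y_-\right]d\lambda .
\]
Here $\lambda$ is a dominating measure, $\bar y$ is any feasible process, and $k$ is $g\,d\mu/d\lambda$ restricted to the ranges of the feasible processes and of their left limits. The multipliers $q\,d\lambda$ are martingales in a generalized sense. They cannot be omitted, since $G^*$ need not be an integral functional (Example~\ref{ex:poisson}). The second result shows that no multiplier is needed for $\hat F$, so that \eqref{eq:PT} holds after the same restriction. The third gives a pathwise condition that is necessary and sufficient for \eqref{eq:PT} as it stands.

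Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:range} constructs the ranges, which are determined up to evanescent sets and so serve all dual variables at once. The argument is of the kind used by Dellacherie \cite{Del} for essential suprema of families of processes. For deterministic mappings, countable representations by càdlàg selections were obtained in \cite{PT2}.

Section~\ref{sec:approx} approximates pointwise convex combinations of feasible processes by feasible processes. Conjugates of integral functionals on continuous functions go back to Rockafellar \cite{R71}; see \cite{Per} for necessary and sufficient conditions and \cite{PP1} for regular processes. The idea of replacing the domain of an integrand by the range of the feasible functions, and of combining these through partitions of unity, is due to Bouchitté and Valadier \cite{BV}. In \eqref{eq:G} the combinations must be adapted and must respect a joint constraint at every jump, including totally inaccessible ones. Lemmas~\ref{lem:dense} and~\ref{lem:lift} deal with this.

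The conjugates are computed in Section~\ref{sec:main}. The multiplier plays the role of the shadow price of information of Rockafellar and Wets \cite{RW76}, see also \cite{PP2}: it prices the requirement that left limits be predictable. The auxiliary existence result that we need is proved in the appendix. Section~\ref{sec:path} computes the ranges for $\hat F$ path by path, using measurable selection on the Skorokhod space and optional projections, as in \cite{PT}. Section~\ref{sec:appl} contains examples.

\section{Convex conjugates and random measures}\label{sec:prelim}

We take $T<\infty$. An infinite horizon, with paths converging at infinity as in \cite{PT}, reduces to this by a deterministic time change. We set $y_{0-}=0$ and $\F_{0-}=\F_0$. Stopping times take values in $[0,T]\cup\{\infty\}$, and statements about $y_\tau$ refer to the event $\{\tau\le T\}$. The optional and predictable $\sigma$-algebras are $\Op$ and $\Pd$, and ``a.s.e.'' means outside an evanescent set. We use the general theory of processes \cite{DM1,DM2} and the calculus of normal integrands \cite[Chapter 14]{RW98} freely.

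The spaces are those of \cite[Section 6]{PT}. The space $\D$ contains the space $\D^\infty$ of bounded adapted càdlàg processes. It also contains every adapted càdlàg $y$ with $|y|\le|y^1|+|y^2|$ for some $y^1,y^2\in\D$. The linear space $\Mh$ consists of pairs $(u,\tilde u)$ of $\reals^d$-valued random measures, where $u$ is optional, $\tilde u$ is predictable and purely atomic with no mass at $0$, and
\[
E\left[\int|y|\,d|u|+\int|y_-|\,d|\tilde u|\right]<\infty\quad\forall y\in\D.
\]
It contains all pairs of optional and predictable measures of this type with essentially bounded variation. Topological terms refer to $\sigma(\D,\Mh)$. For a function $G$ on $\D$,
\[
G^*(u,\tilde u)=\sup_{y\in\D}\{\langle y,(u,\tilde u)\rangle-G(y)\},
\]
and $\partial G(y)$ is the set of pairs for which $G(y)$ is finite and $y$ attains this supremum. A function is \emph{proper} if it is finite somewhere and never $-\infty$. An integral whose positive part is not integrable is $+\infty$, and $0\cdot\infty=0$. We write $\delta_A$, $\sigma_A$ and $N_A$ for the indicator function, support function and normal cone of a set $A$. The unit simplex of $\reals^N$ is $\Sigma_N$, and $\Dir_\tau$ is the unit mass at $\tau$.

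All nonnegative random measures below have integrable total mass. An optional one, $\lambda$, defines the finite measure $B\mapsto E\int\one_B\,d\lambda$ on $\Op$. The terms ``$\lambda$-a.e.'', ``$\lambda$-measure'' and $L^p(\lambda)$ refer to this measure. Let $\pi$ denote conditional expectation given $\Pd$ under it, defined for nonnegative $\xi$ and for $\xi$ with $\pi|\xi|<\infty$ a.e. The \emph{multipliers} are the elements of
\[
Q(\lambda):=\{q \text{ optional, $\reals^d$-valued}\mid \pi|q|<\infty,\ \pi q=0\ \ \lambda\text{-a.e.}\}.
\]
An optional $q\in L^1(\lambda)$ is a multiplier exactly when $\int_{[0,t]}q\,d\lambda$ is a martingale null at time $0$. If $q\in Q(\lambda)$ and $b$ is predictable, then $\pi(q\cdot b)=0$, so
\begin{equation}\label{eq:orth}
E\int(q\cdot b)^+d\lambda=E\int(q\cdot b)^-d\lambda .
\end{equation}

\begin{lemma}\label{lem:inf}
If $f$ is a proper convex function on $\reals^n$ and $Y$ is a dense subset of $\dom f$, then $\inf_Yf=\inf f$.
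\end{lemma}
\begin{proof}
By convexity, $\inf f$ equals the infimum over $\ri\dom f$. On that set $f$ is continuous, and $Y\cap\ri\dom f$ is dense in it.
\end{proof}

\section{Ranges of càdlàg processes}\label{sec:range}

\begin{lemma}\label{lem:range}
Every nonempty set $\K\subset\D$ contains a sequence $(z^n)$ such that
\[
R_t:=\cl\{z^n_t\mid n\ge1\},\qquad \tilde R_t:=\cl\{z^n_{t-}\mid n\ge1\}
\]
satisfy $y\in R$ and $y_-\in\tilde R$ a.s.e.\ for every $y\in\K$.
\end{lemma}
\begin{proof}
Fix an open ball $B$. We find a countable $\K_B\subset\K$ with the following property: for each $y\in\K$, almost surely, whenever $y_t\in B$ there is $z\in\K_B$ with $z_t\in B$. Recall that any family of events has a countable subfamily whose union contains each member up to a null set.

For each open interval $I\subset(0,T)$ with rational endpoints, apply this to the events $\{y_t\in B\ \forall t\in I\}$, $y\in\K$. They are measurable by the projection theorem. This yields a countable $\K'\subset\K$. Let $V(\omega)$ be the union of those intervals $I$ on which some member of $\K'$ stays in $B$. For each $y\in\K$, almost surely, $V$ contains every open interval on which $y$ stays in $B$.

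If $y_t\in B$ and $t<T$, right-continuity gives $(t,t+\epsilon)\subset V$ for some $\epsilon>0$. So either $t\in V$, or $t$ equals one of the countably many random variables
\[
\rho_r:=\sup\big([0,r]\setminus V\big),\qquad r\in(0,T)\text{ rational}.
\]
Apply the same principle to the events $\{y_{\rho_r}\in B\}$, for each $r$, and to the events $\{y_T\in B\}$. Adding the resulting processes to $\K'$ gives $\K_B$.

For left limits the argument is symmetric, with right endpoints of the components of $V$ in place of left ones. Collecting both families for all $B$ in a countable base gives $(z^n)$.
\end{proof}

We call $R$ and $\tilde R$ the \emph{ranges} of $\K$ and say that $(z^n)$ \emph{generates} them. Up to evanescent sets they are the smallest closed-valued mappings with the stated property, so they do not depend on the sequence. The mapping $R$ is optional and $\tilde R$ is predictable. If $\K$ is convex, they are convex-valued a.s.e., because they contain all midpoints of the generating processes. After discarding a null set we may assume that they are convex-valued everywhere.

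\section{Integral functionals of values and left limits}\label{sec:approx}

\begin{assumption}\label{ass:G}
The convex normal integrand $g:\Omega\times[0,T]\times\reals^{2d}\to(-\infty,\infty]$, the closed convex-valued mapping $C$ and the nonnegative random measure $\mu$ are optional, and $G$ in \eqref{eq:G} is proper.
\end{assumption}

Under this assumption, $\dom G$ is the convex set of those $y\in\D(C)$ for which $g(y,y_-)^+\in L^1(\mu)$. Let $R$ and $\tilde R$ be its ranges. Given a nonnegative optional measure $\lambda$ with $\mu\ll\lambda$, let $m=d\mu/d\lambda$ be an optional density and define
\begin{equation}\label{eq:k}
k_t(a,b):=m_tg_t(a,b)+\delta_{\Gamma_t}(a,b),
\end{equation}
where
\[
\Gamma_t:=\begin{cases}
C_t\cap(R_t\times\tilde R_t)&\text{if }\lambda(\{t\})>0,\\
C_t\cap(R_t\times\tilde R_t)\cap\{(a,b)\mid a=b\}&\text{if }\lambda(\{t\})=0.
\end{cases}
\]
Then $k$ is an optional convex normal integrand. A càdlàg path has only countably many jumps, so every $y\in\dom G$ satisfies
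\begin{equation}\label{eq:kG}
k(y,y_-)\in L^1(\lambda),\qquad G(y)=E\int k(y,y_-)\,d\lambda .
\end{equation}

The ranges describe $y$ and $y_-$ separately. The next lemma shows that they nevertheless determine which pairs can be reached.

\begin{lemma}\label{lem:dense}
Under Assumption~\ref{ass:G}, there is a sequence $(y^n)\subset\dom G$ such that $\{(y^n,y^n_-)\mid n\ge1\}$ is a dense subset of $\dom k$, $\lambda$-a.e.
\end{lemma}
\begin{proof}
Let $(z^n)\subset\dom G$ generate the ranges. Off the atoms of $\lambda$ we have $z^n=z^n_-$ a.e.\ and $\dom k\subset\{(a,a)\mid a\in R\}$, so $(z^n)$ has the required property there. The set $\{\lambda(\{t\})>0\}$ is a countable union of graphs of stopping times. It suffices to find countably many further processes for each such time $\tau$.

For positive integers $n$, $N$ and $l$, the mapping
\[
\Lambda:=\Big\{\alpha\in\Sigma_N\ \Big|\ k_\tau\Big(\sum_{i\le N}\alpha_iz^i_\tau,\ z^n_{\tau-}\Big)\le l\Big\}
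\]
is closed-valued and $\F_\tau$-measurable. Take a Castaing representation of $\Lambda$ on the event $B=\{\tau\le T,\ \Lambda\ne\emptyset\}$. For each of its members $\alpha$, let $y_t=\sum_i\alpha_iz^i_t$ on $B\cap\{t\ge\tau\}$, and $y=z^n$ elsewhere. Then $y\in\D$. At time $\tau$ on $B$, we have $(y,y_-)\in C$ and $mg(y,y_-)\le l$. Everywhere else, $(y,y_-)$ is a convex combination of $(z^n,z^n_-)$ and the $(z^i,z^i_-)$, $i\le N$. Hence $y\in\dom G$.

Let $W=\dom k_\tau$. The closure of the pairs $(y_\tau,y_{\tau-})$ obtained in this way contains
\[
W_0:=\{(a,z^n_{\tau-})\in W\mid n\ge1,\ a\in\co\{z^i_\tau\mid i\ge1\}\}.
\]
It remains to show that $W_0$ is dense in $W$. Almost surely, $W$ is a convex subset of $R_\tau\times\tilde R_\tau$ that contains every $(z^n_\tau,z^n_{\tau-})$. Its coordinate projections therefore have closures $R_\tau$ and $\tilde R_\tau$.

Let $O\subset\ri W$ be nonempty and open in $\aff W$. The second projection maps $\aff W$ onto $\aff\tilde R_\tau$. It thus maps $O$ onto a subset of $\tilde R_\tau$ that is open in $\aff\tilde R_\tau$. Hence $(a,z^n_{\tau-})\in O$ for some $a$ and $n$. Linear maps preserve relative interiors, and a convex set has the same relative interior as its closure \cite[Theorems 6.3 and 6.6]{R70}. So $a\in\ri R_\tau=\ri\co\{z^i_\tau\mid i\ge 1\}$, and $O$ meets $W_0$.
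\end{proof}

The following is the central approximation result. It says that an optional convex combination of feasible pairs is almost feasible as soon as its second component is predictable.

\begin{lemma}\label{lem:lift}
Under Assumption~\ref{ass:G}, let $y^1,\dots,y^N\in\dom G$, and let $\alpha$ be an optional $\Sigma_N$-valued process with
\begin{equation}\label{eq:na}
\sum_n(\alpha_n-\pi\alpha_n)y^n_-=0\quad\lambda\text{-a.e.}
\end{equation}
For every $\epsilon>0$ there is $y\in\dom G$ such that $(y,y_-)\in\co\{(y^n,y^n_-)\mid n\le N\}$ everywhere and $(y,y_-)=\sum_n\alpha_n(y^n,y^n_-)$ outside a set of $\lambda$-measure at most $3\epsilon$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lusin} in the appendix, there is a continuous adapted $\Sigma_N$-valued process $\varphi$ such that $\{\varphi\ne\pi\alpha\}$ has measure at most $\epsilon$. Let
\[
H_\eta:=\{\max_n|y^n-y^n_-|>\eta\},
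\]
and fix $\eta>0$ such that $H_0\setminus H_\eta$ has measure at most $\epsilon$. The set
\[
A:=H_\eta\cap\Big\{\sum_n(\alpha_n-\varphi_n)y^n_-=0\Big\}
\]
is optional and has finite sections. Given $s>0$, let $\tau_1$ be the début of $A$, and let $\tau_{i+1}$ be the début of $A\cap\{t\ge\tau_i+s\}$. The graphs of these stopping times lie in $A$. Define
\[
\gamma_t:=\varphi_t+\sum_i\one_{\{\tau_i\le t<\tau_i+s\}}\Big(1-\frac{t-\tau_i}{s}\Big)(\alpha_{\tau_i}-\varphi_t),
\qquad y:=\sum_n\gamma_ny^n .
\]
The process $\gamma$ is adapted, càdlàg and $\Sigma_N$-valued, and it is continuous except at the $\tau_i$. It satisfies $\gamma_{\tau_i}=\alpha_{\tau_i}$, and $\gamma_{\tau_i-}=\varphi_{\tau_i}$ when $\tau_i>0$. By the definition of $A$,
\[
y_{\tau_i-}=\sum_n\varphi_{n,\tau_i}y^n_{\tau_i-}=\sum_n\alpha_{n,\tau_i}y^n_{\tau_i-}.
\]
Consequently $(y,y_-)=\sum_n\gamma_n(y^n,y^n_-)$ everywhere, and $y\in\dom G$ by convexity.

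Since $A$ has finite sections, at each point $\gamma=\one_A\alpha+\one_{A^c}\varphi$ for all small $s$. Fix $s$ so that this equality fails only on a set of measure at most $\epsilon$. Consider a point outside the three exceptional sets at which \eqref{eq:na} holds. If it is in $A$, then $\gamma=\alpha$. If it is not, then $\gamma=\varphi=\pi\alpha$. By \eqref{eq:na} the point is then outside $H_\eta$, and hence outside $H_0$. So $y^n=y^n_-$ for all $n$, and \eqref{eq:na} gives $\sum_n\gamma_n(y^n,y^n_-)=\sum_n\alpha_n(y^n,y^n_-)$.
\end{proof}

For $\hat F$ the weights may jump freely, and a simpler approximation is enough.

\begin{lemma}\label{lem:sepapprox}
Let $\lambda$ be optional, and let $\tilde\lambda$ be predictable and purely atomic with no mass at $0$. Let $\alpha$ be an optional and $\tilde\alpha$ a predictable $\Sigma_N$-valued process. There are adapted càdlàg $\Sigma_N$-valued processes $\gamma^j$ with $\gamma^j\to\alpha$ in $L^1(\lambda)$ and $\gamma^j_-\to\tilde\alpha$ in $L^1(\tilde\lambda)$.
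\end{lemma}
\begin{proof}
The projection onto $\Sigma_N$ is Lipschitz. It therefore suffices to show that the pairs $(z,z_-)$, with $z$ scalar, bounded, adapted and càdlàg, are dense in $L^1(\Op,\lambda)\times L^1(\Pd,\tilde\lambda)$. Let a bounded optional $w$ and a bounded predictable $\tilde w$ annihilate all these pairs.

If $\sigma_j$ announces a predictable time $\tau>0$, then $z^j=\one_{[\sigma_j,\tau)}$ tends to $0$ pointwise, while $z^j_-$ tends to the indicator of the graph of $\tau$. So $\tilde w$ has zero $\tilde\lambda$-integral over that graph. Each of the two sets $\{\pm\tilde w>0,\ \tilde\lambda(\{t\})>0\}$ is a countable union of such graphs, whence $\tilde w=0$ a.e. The monotone class theorem then gives $w=0$ a.e., and the Hahn--Banach theorem completes the proof.
\end{proof}

\section{Conjugates of integral functionals}\label{sec:main}

The next assumption is needed only for lower semicontinuity.

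\begin{assumption}\label{ass:lb}
There are optional processes $w$ and $c\in L^1(\mu)$ such that, a.s.e., $g(x)\ge w\cdot x-c$ for all $x\in\reals^{2d}$, and such that $y\mapsto E\int w\cdot(y,y_-)\,d\mu$ is finite and continuous on $\D$.
\end{assumption}

Here is the first main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:G} hold, and let $\bar y\in\dom G$ and $(u,\tilde u)\in\Mh$. Let $\lambda$ be any nonnegative optional measure with $\mu+|u|+|\tilde u|\ll\lambda$, let $v=du/d\lambda$ and $\tilde v=d\tilde u/d\lambda$, and let $k$ be given by \eqref{eq:k}. Then
\begin{equation}\label{eq:main}
G^*(u,\tilde u)=\min_{q\in Q(\lambda)}E\int\big[k^*(v,\tilde v+q)-q\cdot\bar y_-\big]\,d\lambda .
\end{equation}
For $y\in\dom G$, we have $(u,\tilde u)\in\partial G(y)$ if and only if some $q\in Q(\lambda)$ satisfies
\[
(v,\tilde v+q)\in\partial k(y,y_-)\quad\lambda\text{-a.e.}
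\]
If $\bar y+x\in\dom G$ for all constants $x$ near $0$, then every $q$ giving a finite value in \eqref{eq:main} belongs to $L^1(\lambda)$. If Assumption~\ref{ass:lb} holds, then $G$ is lower semicontinuous.
\end{theorem}
\begin{proof}
Let $f(a,b):=k(a,b)-v\cdot a-\tilde v\cdot b$. By \eqref{eq:kG}, $f(y,y_-)\in L^1(\lambda)$ for $y\in\dom G$, and
\begin{equation}\label{eq:inff}
-G^*(u,\tilde u)=\inf_{y\in\dom G}E\int f(y,y_-)\,d\lambda .
\end{equation}
The integrand in \eqref{eq:main} is
\[
\Psi_q:=\sup_{a,b}\{q\cdot(b-\bar y_-)-f(a,b)\},
\]
so every $y\in\dom G$ satisfies
\begin{equation}\label{eq:weak}
\Psi_q+f(y,y_-)\ge q\cdot(y_--\bar y_-)\quad\lambda\text{-a.e.}
\end{equation}
The choice $y=\bar y$ shows that $\Psi_q$ has an integrable lower bound. If $\Psi_q$ is integrable, then by \eqref{eq:orth} the right side of \eqref{eq:weak} is integrable with integral zero. Hence $G^*(u,\tilde u)\le E\int\Psi_q\,d\lambda$ for all $q\in Q(\lambda)$.

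For the converse we may assume that $G^*(u,\tilde u)$ is finite. Let $(y^n)$ be as in Lemma~\ref{lem:dense}, with $y^1=\bar y$. Put $\bar f:=f(\bar y,\bar y_-)$ and
\[
b_n:=y^n_--\bar y_-,\qquad\phi_n:=f(y^n,y^n_-)-\bar f,\qquad p:=-G^*(u,\tilde u)-E\int\bar f\,d\lambda .
\]
Let $\alpha$ be optional and $\Sigma_N$-valued with $\sum_n(\alpha_n-\pi\alpha_n)b_n=0$ a.e. This is condition \eqref{eq:na}. By convexity, the process $y$ of Lemma~\ref{lem:lift} satisfies $f(y,y_-)-\bar f\le\max_{n\le N}\phi_n$ a.e. It also satisfies $f(y,y_-)-\bar f\le\sum_n\alpha_n\phi_n$ outside a set of measure at most $3\epsilon$. Using \eqref{eq:inff} and letting $\epsilon\to0$, we get
\[
E\int\sum_n\alpha_n\phi_n\,d\lambda\ge p .
\]
Lemma~\ref{lem:mult} in the appendix now gives $q\in Q(\lambda)$ with
\[
E\int\sup_n(q\cdot b_n-\phi_n)\,d\lambda\le-p .
\]
By Lemmas~\ref{lem:inf} and~\ref{lem:dense}, this supremum equals $\Psi_q+\bar f$ a.e. Thus $E\int\Psi_q\,d\lambda\le G^*(u,\tilde u)$, which proves \eqref{eq:main}.

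Given $y\in\dom G$, formula \eqref{eq:main} with $\bar y=y$ shows that $G(y)+G^*(u,\tilde u)-\langle y,(u,\tilde u)\rangle$ equals
\[
\min_{q\in Q(\lambda)}E\int\big[k(y,y_-)+k^*(v,\tilde v+q)-(y,y_-)\cdot(v,\tilde v+q)\big]\,d\lambda .
\]
The integrand is nonnegative and vanishes exactly where $(v,\tilde v+q)\in\partial k(y,y_-)$. This gives the subdifferential formula.

For the integrability claim, apply \eqref{eq:weak} to $y=\bar y\pm re_i$, where $r>0$ is small and the $e_i$ are the coordinate vectors. This bounds $|q|$ by an integrable process on $\Omega\times(0,T]$. On $\Omega\times\{0\}$ the two $\sigma$-algebras agree, so $q=\pi q=0$ there.

Finally, let Assumption~\ref{ass:lb} hold. Subtracting a continuous affine function, we may assume that $g\ge0$. We claim that $y\mapsto E\int\ell(y,y_-)\,d\nu$ is lower semicontinuous for every nonnegative optional convex normal integrand $\ell$ and every nonnegative optional measure $\nu$. Let $\nu^p$ be the dual predictable projection of $\nu$, and let
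\[
B_n:=\{\nu([0,t])+\nu^p([0,t])\le n\}.
\]
If $(w^1,w^2)$ is bounded, optional and zero off $B_n$, then $w^1\nu$ and $(w^2\nu)^p$ have essentially bounded variation. Move the diffuse part of the second measure to the first, and drop its atom at $0$. The resulting element of $\Mh$ represents $y\mapsto E\int(w^1\cdot y+w^2\cdot y_-)\,d\nu$. So $y\mapsto\one_{B_n}(y,y_-)$ maps $\D$ weakly continuously into $L^1(\nu)$. On that space, $x\mapsto E\int_{B_n}\ell(x)\,d\nu$ is weakly lower semicontinuous, by Fatou's lemma and convexity. Taking the supremum over $n$ proves the claim.

Apply the claim to $(g,\mu)$, and to $(\dist(\cdot,C),\Dir_\tau)$ for every stopping time $\tau$. By the optional section theorem, $\D(C)$ is the set where all the latter functionals vanish. Hence it is closed, and $G$ is lower semicontinuous.
\end{proof}

If $\Op=\Pd$, as for a trivial or a Brownian filtration, then $Q(\lambda)=\{0\}$ and $G^*$ is an integral functional. We show next that the same holds for $\hat F$ in every filtration. The mappings $S$ and $\tilde S$ need not be related to the domains of $h$ and $\tilde h$.

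\begin{assumption}\label{ass:F}
The convex normal integrand $h$, the closed convex-valued mapping $S$ and the measure $\mu$ are optional, while $\tilde h$, $\tilde S$ and $\tilde\mu$ are predictable. Moreover:
\begin{enumerate}
\item $\tilde\mu$ is purely atomic with no mass at $0$, and $\tilde S_0=\{0\}$.
\item We have $h(a)\ge x\cdot a-c$ and $\tilde h(b)\ge\tilde x\cdot b-\tilde c$ a.s.e., where $x$ and $c\in L^1(\mu)$ are optional, $\tilde x$ and $\tilde c\in L^1(\tilde\mu)$ are predictable, and $(x\mu,\tilde x\tilde\mu)\in\Mh$.
\item $\hat F$ is finite somewhere.
\end{enumerate}
\end{assumption}

Part 1 is a normalization. Indeed, $y=y_-$ a.e.\ for the diffuse part of $\tilde\mu$, so that part can be absorbed into the first integral in \eqref{eq:F}. The lower bounds in part 2 are those of \cite{PT}, with $\Mh$ taken large enough to contain their slopes. The functional $\hat F$ is an instance of $G$ satisfying Assumptions~\ref{ass:G} and~\ref{ass:lb}. To see this, use the measure $\mu+\tilde\mu$, the constraint $C=S\times\tilde S$, and $g(a,b)=\theta h(a)+(1-\theta)\tilde h(b)$ with $\theta=d\mu/d(\mu+\tilde\mu)$.

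Let $u=u^a+u^s$ be the Lebesgue decomposition with respect to $\mu$. For a closed convex-valued mapping $R$, define
\[
J_{h,R}(u):=\int(h+\delta_R)^*\Big(\frac{du^a}{d\mu}\Big)d\mu+\int\sigma_R\Big(\frac{du^s}{d|u^s|}\Big)d|u^s| .
\]
Define $J_{\tilde h,\tilde R}(\tilde u)$ in the same way, using $\tilde\mu$. When $R=\cl\dom h$, $\sigma_R$ is the recession function of $h^*$, and $J_{h,R}$ is the functional $J_{h^*}$ of \eqref{eq:PT}.

\begin{theorem}\label{thm:sep}
Let Assumption~\ref{ass:F} hold, and let $R$ and $\tilde R$ be the ranges of $\dom\hat F$. Then $\hat F$ is proper, convex and lower semicontinuous, and
\[
\hat F^*(u,\tilde u)=E\big[J_{h,R}(u)+J_{\tilde h,\tilde R}(\tilde u)\big].
\]
For $y\in\dom\hat F$, we have $(u,\tilde u)\in\partial\hat F(y)$ if and only if, almost surely,
\begin{align*}
du^a/d\mu&\in\partial(h+\delta_R)(y)\quad\mu\text{-a.e.},&
du^s/d|u^s|&\in N_R(y)\quad|u^s|\text{-a.e.},\\
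d\tilde u^a/d\tilde\mu&\in\partial(\tilde h+\delta_{\tilde R})(y_-)\quad\tilde\mu\text{-a.e.},&
d\tilde u^s/d|\tilde u^s|&\in N_{\tilde R}(y_-)\quad|\tilde u^s|\text{-a.e.}
\end{align*}
\end{theorem}
\begin{proof}
Lower semicontinuity follows from Theorem~\ref{thm:main}. Let $\lambda=\mu+|u|$, $m=d\mu/d\lambda$, $v=du/d\lambda$ and
\[
f(a):=mh(a)+\delta_R(a)-v\cdot a .
\]
Define $\tilde\lambda$ and $\tilde f$ analogously, with predictable densities. The quantity $-\inf f$ equals $m(h+\delta_R)^*(v/m)$ where $m>0$, and $\sigma_R(v)$ where $m=0$. The conjugate formula therefore says that
\begin{equation}\label{eq:inter}
\inf_{y\in\dom\hat F}E\left[\int f(y)\,d\lambda+\int\tilde f(y_-)\,d\tilde\lambda\right]
=E\left[\int\inf f\,d\lambda+\int\inf\tilde f\,d\tilde\lambda\right].
\end{equation}
The inequality $\ge$ is clear.

Let $(z^n)\subset\dom\hat F$ generate the ranges, and fix $N$. Choose an optional $\alpha$ and a predictable $\tilde\alpha$, with values among the vertices of $\Sigma_N$, that select $\min_{n\le N}f(z^n)$ and $\min_{n\le N}\tilde f(z^n_-)$. Let $\gamma^j$ be as in Lemma~\ref{lem:sepapprox}, and put $y^j=\sum_n\gamma^j_nz^n$. Then $y^j_-=\sum_n\gamma^j_{n,-}z^n_-$, so $y^j\in\dom\hat F$. By convexity and dominated convergence, the left side of \eqref{eq:inter} is at most
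\[
E\left[\int\min_{n\le N}f(z^n)\,d\lambda+\int\min_{n\le N}\tilde f(z^n_-)\,d\tilde\lambda\right].
\]
Almost everywhere, $\{z^n\}$ is dense in $\dom f$ and $\{z^n_-\}$ is dense in $\dom\tilde f$. Letting $N\to\infty$ and using Lemma~\ref{lem:inf} proves \eqref{eq:inter}.

Finally, $y$ attains the infimum in \eqref{eq:inter} exactly when $f(y)=\inf f$ $\lambda$-a.e.\ and $\tilde f(y_-)=\inf\tilde f$ $\tilde\lambda$-a.e. These are the four stated inclusions.
\end{proof}

With $\tilde\mu=0$ and $\tilde S_t=\reals^d$ for $t>0$, this computes the conjugate considered in \cite[Theorem 14]{PT}, without the selection, finiteness and predictability hypotheses made there.

\section{Càdlàg selections and pathwise conditions}\label{sec:path}

Assumption~\ref{ass:F} is in force in this section, and $R$, $\tilde R$ are the ranges of $\dom\hat F$. Let $D$ be the Skorokhod space on $[0,T]$. It is Polish, and its Borel $\sigma$-algebra is generated by the evaluations \cite[Section 12]{Bil}. Let $K(\omega)$ be the set of paths $z\in D$ such that $z_t\in S_t(\omega)$ and $z_{t-}\in\tilde S_t(\omega)$ for all $t$, and
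\[
I(\omega,z):=\int h(z)^+d\mu+\int\tilde h(z_-)^+d\tilde\mu<\infty .
\]
The \emph{pathwise ranges} are
\[
X_t(\omega):=\cl\{z_t\mid z\in K(\omega)\},\qquad
\tilde X_t(\omega):=\cl\{z_{t-}\mid z\in K(\omega)\}.
\]
They involve neither the filtration nor the space $\D$.

The next lemma is close to \cite[Theorem 7]{PT}. We include a short proof that also covers left limits.

\begin{lemma}\label{lem:graph}
The function $I$ and the graph of $K$ are $\F\otimes\mathcal B(D)$-measurable.
\end{lemma}
\begin{proof}
The map $(t,z)\mapsto(z_t,z_{t-})$ is Borel, so $I$ is measurable. The jump times of $z$, together with $0$ and $T$, can be listed by Borel functions $s_j(z)$. A path $z$ fails to be a selection of $S(\omega)$ exactly when one of the following occurs:
\begin{enumerate}
\item $z_t\notin S_t(\omega)$ at $t=s_j(z)$ for some $j$.
\item There are a rational open interval $U$ and a rational closed ball $B$ such that $z(U)\subset B$, and $S_t(\omega)\cap B=\emptyset$ for some $t\in U$.
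\end{enumerate}
The first condition is measurable in $(\omega,z)$. For fixed $U$ and $B$, the second is the conjunction of a Borel condition on $z$ and a condition on $\omega$ that is measurable by the projection theorem. The same argument applies to $z_-$ and $\tilde S$.
\end{proof}

By the section theorems, the following result determines $R$ and $\tilde R$.

\begin{theorem}\label{thm:path}
We have $R\subset X$ and $\tilde R\subset\tilde X$ a.s.e. Moreover, $R_\tau=X_\tau$ a.s.\ for every stopping time $\tau$, and $\tilde R_\tau=\tilde X_\tau$ a.s.\ for every predictable time $\tau$.
\end{theorem}
\begin{proof}
The inclusions hold because the paths of the generating processes lie in $K$ almost surely. Fix $\bar y\in\dom\hat F$, and suppose that $X_\tau\not\subset R_\tau$ with positive probability. By Lemma~\ref{lem:graph} and measurable projection and selection \cite[Theorems III.22--23]{CV}, there are a $D$-valued random variable $z$ and an event $A$ of positive probability on which $z\in K$ and $z_\tau\notin R_\tau$. Shrinking $A$, we may assume that $\sup_t|z_t-\bar y_t|$ and $I(z)$ are bounded on $A$. We may also assume that there is a fixed closed ball $B$ with $z_\tau\in B$ and $B\cap R_\tau=\emptyset$ on $A$.

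The optional projection of a bounded measurable càdlàg process $\xi$ is càdlàg, and $(\op\xi)_-=\pp(\xi_-)$ on $(0,T]$; see \cite[VI.47]{DM2} and \cite[Lemma 4]{PP3}. Let $M=\op\one_A$. For $\epsilon>0$, the process
\[
y:=\bar y+\frac{\op(\one_A(z-\bar y))}{M\vee\epsilon}
\]
thus belongs to $\D$, and on $(0,T]$
\[
y_-=\bar y_-+\frac{\pp(\one_A(z_--\bar y_-))}{\pp\one_A\vee\epsilon}.
\]

Let $\sigma$ be a stopping time. Then $y_\sigma=(1-\theta)\bar y_\sigma+\theta\zeta$, where $\theta=M_\sigma/(M_\sigma\vee\epsilon)$ and, on $\{M_\sigma>0\}$, $\zeta$ is the conditional mean of $z_\sigma$ given $\F_\sigma$ under $P(\cdot\mid A)$. For a nonnegative optional convex normal integrand $\ell$, convexity and the conditional Jensen inequality give
\[
\ell_\sigma(y_\sigma)\le\ell_\sigma(\bar y_\sigma)+\epsilon^{-1}E[\one_A\ell_\sigma(z_\sigma)\mid\F_\sigma].
\]
By the section theorem, $\ell(y)\le\ell(\bar y)+\epsilon^{-1}\,\op(\one_A\ell(z))$ a.s.e. The choice $\ell=\dist(\cdot,S)$ shows that $y\in S$ a.s.e. The choice $\ell=h^+$ shows that $h(y)^+\in L^1(\mu)$, because $\mu$ is optional. The same argument at predictable times gives $y_-\in\tilde S$ a.s.e.\ and $\tilde h(y_-)^+\in L^1(\tilde\mu)$. Hence $y\in\dom\hat F$, and so $y_\tau\in R_\tau$ a.s.

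On the other hand, $y_\tau\in B$ on $A\cap\{M_\tau\ge\epsilon\}$, since there $y_\tau$ is a conditional mean of a $B$-valued variable. As $M_\tau>0$ a.s.\ on $A$, this event has positive probability for small $\epsilon$. This contradicts $B\cap R_\tau=\emptyset$. The claim for $\tilde R$ follows in the same way from the formula for $y_-$.
\end{proof}

We can now say exactly when \eqref{eq:PT} holds. For the value at time $0$ we use the convention $\tilde h_0=\delta_{\{0\}}$.

\begin{theorem}\label{thm:iff}
Let Assumption~\ref{ass:F} hold with $S=\cl\dom h$ and $\tilde S=\cl\dom\tilde h$. The following are equivalent.
\begin{enumerate}
\item Formula \eqref{eq:PT} holds for all $(u,\tilde u)\in\Mh$.
\item $R=S$ and $\tilde R=\tilde S$ a.s.e.
\item For almost every $\omega$ and all $t$,
\[
S_t(\omega)=\cl\{z_t\mid z\in K(\omega)\},\qquad
\tilde S_t(\omega)=\cl\{z_{t-}\mid z\in K(\omega)\}.
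\]
\end{enumerate}
In this case, the subdifferential formula of Theorem~\ref{thm:sep} holds with $h$, $\tilde h$, $N_S$ and $N_{\tilde S}$.
\end{theorem}
\begin{proof}
We have $R\subset X\subset S$ and $\tilde R\subset\tilde X\subset\tilde S$ a.s.e., so 2 implies 3. The converse follows from Theorem~\ref{thm:path} and the section theorems, since $\{R\ne S\}$ is optional and $\{\tilde R\ne\tilde S\}$ is predictable. By Theorem~\ref{thm:sep}, condition 2 implies 1 and the last claim.

Assume 1, and suppose that $\{R\ne S\}$ is not evanescent. There is a stopping time $\tau$ such that $\dom h_\tau\not\subset R_\tau$ with positive probability. A Castaing representation of the epigraph of $h_\tau$ gives an event $A\in\F_\tau$ of positive probability and an $\F_\tau$-measurable $\xi$ with $\xi\in\dom h_\tau\setminus R_\tau$ on $A$. Let $\xi'$ be the projection of $\xi$ onto $R_\tau$. Shrinking $A$, we may assume that $\xi$, $\xi'$ and $h_\tau(\xi)^+$ are bounded on $A$. Put $\eta=\one_A(\xi-\xi')$ and
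\[
(u_r,\tilde u):=(x\mu+r\eta\Dir_\tau,\ \tilde x\tilde\mu)\in\Mh,\qquad r\ge0 .
\]
By Assumption~\ref{ass:F}, $\hat F^*(u_0,\tilde u)$ is finite. Every $y\in\dom\hat F$ satisfies $\eta\cdot y_\tau\le\eta\cdot\xi'$, so
\[
\hat F^*(u_r,\tilde u)\le\hat F^*(u_0,\tilde u)+rE[\eta\cdot\xi'].
\]
Fix $\bar y\in\dom\hat F$. Let $a$ equal $\xi$ on the graph of $\tau$ over $A$, and $\bar y$ elsewhere. Then $a\in S$ a.s.e.\ and $h(a)\in L^1(\mu)$. Fenchel's inequality, applied with $a$ and with $\bar y_-$, gives
\[
E\big[J_{h^*}(u_r)+J_{\tilde h^*}(\tilde u)\big]\ge rE[\eta\cdot\xi]-c_0
\]
for a finite constant $c_0$ independent of $r$. Since $E[\eta\cdot(\xi-\xi')]=E|\eta|^2>0$, this contradicts 1 for large $r$. The proof that $\tilde R=\tilde S$ is the same, with a predictable $\tau>0$, with $\F_{\tau-}$ in place of $\F_\tau$, and with $\tilde u$ perturbed instead of $u$.
\end{proof}

In particular, the hypotheses of \cite[Theorem 13]{PT} imply condition 3. Example~\ref{ex:det} shows that the converse fails.

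Theorem~\ref{thm:path} does not extend to $G$, whose ranges depend on the filtration. Let $\tau$ be the first jump time of a Poisson process of unit rate, and require $y$ to be continuous with $y_\tau\le0$. Pathwise, any value is allowed before $\tau$. For a feasible adapted $y$, however, $E\int_0^{\tau\wedge T}y^+dt=E[y_\tau^+;\tau\le T]=0$, so $y\le0$ up to time $\tau$.

\section{Applications}\label{sec:appl}

The first two examples concern $\hat F$.

\begin{example}[A constraint induced by the cost]\label{ex:det}
Take a trivial probability space, $d=T=1$, Lebesgue measure $\mu$, and $\tilde\mu=0$. Let $h_t(a)=|a|/(1-t)$ for $t<1$, $h_1=0$, and $\tilde h_t=0$ for $t>0$. A path of finite cost has $z_{1-}=0$, and every path vanishing on some $[s,1)$ has finite cost. So $R=\reals$, $\tilde R_t=\reals$ for $0<t<1$, and $\tilde R_1=\{0\}$. Theorem~\ref{thm:sep} gives $\hat F^*(0,\Dir_1)=0$, whereas the right side of \eqref{eq:PT} is $+\infty$.

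If $\tilde h_1$ is changed to $\delta_{\{0\}}$, then condition 3 of Theorem~\ref{thm:iff} holds, and so does \eqref{eq:PT}. The density hypothesis in \cite[Assumption 1]{PT} still fails, since the constant $1$ is not a uniform limit of paths of finite cost.
\end{example}

\begin{example}[Bid-ask spreads]
Let $L\le U$ be real optional processes such that $\K=\{y\in\D\mid L\le y\le U\text{ a.s.e.}\}$ contains some $\bar y$. Define
\[
L^r_t:=\limsup_{s\to t,\ s\ge t}L_s,\qquad L^l_t:=\limsup_{s\to t,\ s<t}L_s,
\]
and define $U^r$ and $U^l$ with lower limits. These processes are measurable \cite[IV.33]{DM1}. Then $\K$ is closed and
\[
\sigma_\K(u,\tilde u)=E\left[\int U^rdu^+-\int L^rdu^-+\int U^ld\tilde u^+-\int L^ld\tilde u^-\right].
\]
The corresponding example in \cite[Section 8]{PT} assumes one-sided semicontinuity of the prices and strict separation of the prices and their left envelopes. Here the spread may vanish.

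To prove the formula, note that $X\subset[L^r,U^r]$. If this interval is a single point at time $t$, then $\bar y_t$ is that point. Otherwise each interior point lies between $L$ and $U$ on some $[t,t+\epsilon)\cap[0,T]$, and we may replace $\bar y$ by that constant there. So $X=[L^r,U^r]$, and likewise $\tilde X=[L^l,U^l]$ on $(0,T]$. By Theorem~\ref{thm:path}, the measurable set $\{R\ne X\}$ has an evanescent optional projection, so it is null for every optional measure. In the same way, $\{\tilde R\ne\tilde X\}$ is null for every predictable measure. Theorem~\ref{thm:sep} now applies.
\end{example}

The remaining examples are not of the form \eqref{eq:F}.

\begin{example}[Continuous processes]
Let $h$, $\mu$ and $S$ be predictable. Let $G(y)=E\int h(y)\,d\mu$ if $y$ is a continuous selection of $S$, and $G(y)=+\infty$ otherwise. This is \eqref{eq:G} with $C_t=\{(a,a)\mid a\in S_t\}$ for $t>0$ and $C_0=S_0\times\{0\}$. If $G$ is proper and $u$ is predictable with $(u,0)\in\Mh$, then
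\[
G^*(u,0)=EJ_{h,R}(u).
\]
Indeed, with $\lambda=\mu+|u|$ the integrand $k$ and the density $v$ are predictable. Jensen's inequality for $\pi$ shows that $q=0$ is optimal in \eqref{eq:main}, and $k^*(v,0)=(mh+\delta_R)^*(v)$. This is a version for adapted processes of the formulas in \cite{R71,BV}.
\end{example}

\begin{example}[Costs on jumps]\label{ex:poisson}
Let $d=1$, let $Z$ be a Poisson process of unit rate, let $\D=\D^\infty$, and let $\Mh$ be as large as possible. Consider
\[
G(y)=\tfrac12E\left[\int y^2\,dt+\int(y-y_-)^2\,dZ\right].
\]
Constants are feasible, so $R=\tilde R=\reals$ on $(0,T]$. Take $du=\alpha\,dZ+\beta\,dt$ with $\alpha,\beta\in\reals$, and let $d\lambda=dZ+dt$ and $\bar y=0$. Then
\[
k^*(w_1,w_2)=\begin{cases}
\frac12w_1^2+\delta_{\{0\}}(w_1+w_2)&\text{at the jumps of }Z,\\
\frac12(w_1+w_2)^2&\text{elsewhere.}
\end{cases}
\]
A finite value in \eqref{eq:main} requires $q=-\alpha$ at the jumps, and $\pi q=0$ then forces $q=\alpha$ a.e.\ elsewhere. The multiplier is thus the martingale $\alpha(t-Z_t)$, and
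\[
G^*(u,0)=\tfrac T2\big(\alpha^2+(\alpha+\beta)^2\big).
\]
This is not additive over the mutually singular measures $\alpha\,dZ$ and $\beta\,dt$, although $G^*(0,0)=0$. Hence no formula of the type \eqref{eq:PT} can hold for $G$.
\end{example}

\begin{example}[A multiplier that is not integrable]
Let $d=2$, $T=1$ and $\mu=\Dir_1$. Let $\xi>0$ be $\F_0$-measurable with $E\xi=\infty$, and let $\varsigma$ be an $\F_1$-measurable symmetric sign that is independent of $\F_{1-}$. Put $e=(\varsigma\xi,1)$ and
\[
G(y)=E|e\cdot y_{1-}|=E\max\{\xi|y^{(1)}_{1-}|,\,|y^{(2)}_{1-}|\}.
\]
Constants multiplied by $\one_{\{\xi\le n\}}$ are feasible, so $R_1=\tilde R_1=\reals^2$. For $\tilde u=(0,1)\Dir_1$ we have $G^*(0,\tilde u)=0$. With $\lambda=\mu$, a finite value in \eqref{eq:main} requires $(0,1)+q=se$ with $|s|\le1$. The condition $\pi q=0$ gives $s=1$, so $q=(\varsigma\xi,0)$. Thus $Q(\lambda)$ cannot be replaced by its integrable elements in Theorem~\ref{thm:main}, even if the minimum is relaxed to an infimum.
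\end{example}

\section{Appendix}

Throughout the appendix, $\lambda$ is a nonnegative optional measure. The first lemma is Lusin's theorem for the predictable $\sigma$-algebra, with its usual proof.

\begin{lemma}\label{lem:lusin}
Let $\beta$ be predictable and $\Sigma_N$-valued, and let $\epsilon>0$. There is a continuous adapted $\Sigma_N$-valued process that equals $\beta$ outside a set of $\lambda$-measure at most $\epsilon$.
\end{lemma}
\begin{proof}
The bounded continuous adapted processes form an algebra that generates $\Pd$, so they are dense in $L^1(\Pd,\lambda)$. Choose such processes $c^j$, $j\ge1$, with $E\int|c^j-\beta|\,d\lambda\le\epsilon4^{-j}$. Outside a set of measure at most $\epsilon$, we have $|c^j-\beta|\le2^{-j}$ for all $j$. Let $P_j$ be the projection onto the ball of radius $2^{1-j}$ about the origin. The series $c^1+\sum_jP_j(c^{j+1}-c^j)$ converges uniformly and equals $\beta$ outside that set. Project its sum onto $\Sigma_N$.
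\end{proof}

The second lemma supplies the multiplier. Its last step follows the familiar use of Komlós' theorem in multidimensional versions of Fatou's lemma; see \cite{BH}.

\begin{lemma}\label{lem:mult}
Let $b_n$ be predictable and $\reals^d$-valued, and let $\phi_n\in L^1(\Op,\lambda)$, with $b_1=0$ and $\phi_1=0$. Let $p\in\reals$. Assume that $E\int\sum_{n\le N}\alpha_n\phi_n\,d\lambda\ge p$ for every $N$ and every optional $\Sigma_N$-valued $\alpha$ with $\sum_n(\alpha_n-\pi\alpha_n)b_n=0$ a.e. Then some $q\in Q(\lambda)$ satisfies
\[
E\int\sup_n(q\cdot b_n-\phi_n)\,d\lambda\le-p .
\]
\end{lemma}
\begin{proof}
Let $\psi_N(x):=\max_{n\le N}(x\cdot b_n-\phi_n)\ge0$ and $\psi:=\sup_N\psi_N$.

\emph{Finite $N$.} The optional $\Sigma_N$-valued processes form a convex weak* compact subset of $L^\infty(\lambda)$. Let $Q_N$ be the linear space of bounded $q\in Q(\lambda)$ with $q\cdot b_n\in L^1(\lambda)$ for $n\le N$. For such $\alpha$ and $q$, define
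\[
L(\alpha,q):=E\int\sum_{n\le N}\alpha_n(\phi_n-q\cdot b_n)\,d\lambda,
\qquad\xi:=\sum_{n\le N}(\alpha_n-\pi\alpha_n)b_n .
\]
If $\xi=0$ a.e., then $L(\alpha,0)\ge p$. Otherwise, the process $q=-\xi/(1+\sum_{n\le N}|b_n|)^2$ belongs to $Q_N$. By \eqref{eq:orth},
\[
L(\alpha,rq)=L(\alpha,0)-rE\int q\cdot\xi\,d\lambda\to\infty\quad\text{as }r\to\infty .
\]
So $\min_\alpha\sup_qL\ge p$. The function $L$ is affine in each variable and weak* continuous in $\alpha$. The minimax theorem \cite{Sion} thus gives $\sup_q\min_\alpha L\ge p$. Since $\min_\alpha L(\alpha,q)=-E\int\psi_N(q)\,d\lambda$, there is $q^N\in Q_N$ with
\begin{equation}\label{eq:qN}
E\int\psi_N(q^N)\,d\lambda\le-p+1/N .
\end{equation}

\emph{Convergence.} Pointwise Gram--Schmidt orthonormalization of $(b_n)$ gives predictable vectors $e_n$. Each $e_n$ is a combination of $b_1,\dots,b_n$ with predictable coefficients. At each point, the nonzero ones form an orthonormal basis of $V:=\operatorname{span}\{b_n\mid n\ge1\}$. Projecting onto $V$ preserves $Q_N$ and \eqref{eq:qN}, so we may assume that $q^N\in V$. For $N\ge n$, \eqref{eq:orth} and \eqref{eq:qN} give
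\[
E\int|q^N\cdot b_n|\,d\lambda=2E\int(q^N\cdot b_n)^+d\lambda\le2\Big(1-p+E\int|\phi_n|\,d\lambda\Big).
\]
By Komlós' theorem \cite{Kom}, an $L^1$-bounded sequence has a subsequence all of whose further subsequences are Cesàro convergent a.e.\ to the same integrable limit. A diagonal argument gives $N_1<N_2<\cdots$ such that, for
\[
\bar q^j:=\frac1j\sum_{i=j+1}^{2j}q^{N_i},
\]
each sequence $(\bar q^j\cdot b_n)_j$ converges a.e.\ to an integrable limit. As $\bar q^j\in V$, it follows that $\bar q^j\to\bar q$ a.e.\ for an optional $V$-valued $\bar q$ with $\bar q\cdot b_n\in L^1(\lambda)$ for all $n$. We have $|\bar q|\le\sum_n|\bar q\cdot e_n|$, and at most $d$ of the $e_n$ are nonzero at each point. Hence $\pi|\bar q|<\infty$. Each $\bar q^j$ is bounded with $\pi\bar q^j=0$, and by convexity
\begin{equation}\label{eq:qbar}
E\int\psi_j(\bar q^j)\,d\lambda\le-p+1/j .
\end{equation}

\emph{Centering.} Let $c=\pi\bar q$ and $A_j=\{|\bar q^j-\bar q|\le1\}$. By conditional dominated convergence,
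\[
\pi(\one_{A_j^c}\bar q^j)=-\pi(\one_{A_j}\bar q^j)\to-c,\qquad\pi(\one_{A_j^c}\phi_n)\to0\quad\text{a.e.}
\]
For $j\ge n$,
\[
\psi_j(\bar q^j)\ge\one_{A_j}\psi_j(\bar q^j)+\one_{A_j^c}(\bar q^j\cdot b_n-\phi_n),
\]
and $\liminf_j\one_{A_j}\psi_j(\bar q^j)\ge\psi(\bar q)$ a.e. Apply $\pi$ and the conditional Fatou lemma, and then take the supremum over $n$. This gives
\[
\liminf_j\pi[\psi_j(\bar q^j)]\ge\pi[\psi(\bar q)]+\sup_n(-c\cdot b_n)\ge\pi[\psi(\bar q-c)].
\]
The last inequality holds because $\psi(\bar q-c)\le\psi(\bar q)+\sup_n(-c\cdot b_n)$ and this supremum is predictable. By Fatou's lemma and \eqref{eq:qbar}, the process $q:=\bar q-c\in Q(\lambda)$ satisfies $E\int\psi(q)\,d\lambda\le-p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} E.~J. Balder and C.~Hess. Two generalizations of Komlós' theorem with lower closure-type applications. \emph{J. Convex Anal.} 3 (1996), 25--44.

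\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}. Second edition, Wiley, 1999.

\bibitem{BV} G.~Bouchitté and M.~Valadier. Integral representation of convex functionals on a space of measures. \emph{J. Funct. Anal.} 80 (1988), 398--420.

\bibitem{CV} C.~Castaing and M.~Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Lecture Notes in Math. 580, Springer, 1977.

\bibitem{Del} C.~Dellacherie. Sur l'existence de certains ess.inf et ess.sup de familles de processus mesurables. In \emph{Séminaire de Probabilités XII}, Lecture Notes in Math. 649, Springer, 1978.

\bibitem{DM1} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential}. North-Holland, 1978.

\bibitem{DM2} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential B}. North-Holland, 1982.

\bibitem{Kom} J.~Komlós. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.} 18 (1967), 217--229.

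\bibitem{PP1} T.~Pennanen and A.-P. Perkkiö. Convex integral functionals of regular processes. \emph{Stochastic Process. Appl.} 128 (2018), 1652--1677.

\bibitem{PP2} T.~Pennanen and A.-P. Perkkiö. Shadow price of information in discrete time stochastic optimization. arXiv:1601.05202.

\bibitem{PP3} T.~Pennanen and A.-P. Perkkiö. Optional projection in duality (also titled Dual spaces of cadlag processes). arXiv:1803.00911.

\bibitem{Per} A.-P. Perkkiö. Conjugates of integral functionals on continuous functions. arXiv:1701.03745.

\bibitem{PT} A.-P. Perkkiö and E.~Treviño-Aguilar. Convex integral functionals of càdlàg processes. arXiv:1812.04086. Numbering refers to the version of December 2018.

\bibitem{PT2} A.-P. Perkkiö and E.~Treviño-Aguilar. Michael selections and Castaing representations with càdlàg functions. arXiv:2204.04632.

\bibitem{R70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

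\bibitem{R71} R.~T. Rockafellar. Integrals which are convex functionals, II. \emph{Pacific J. Math.} 39 (1971), 439--469.

\bibitem{RW76} R.~T. Rockafellar and R.~J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. \emph{Math. Programming Stud.} 6 (1976), 170--187.

\bibitem{RW98} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958), 171--176.

\end{thebibliography}

\end{document}
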